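# Thinning the scan statistic: when fewer windows give more power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scans for an elevated mean in Gaussian noise are often evaluated on a sparse subset of the windows, which is usually seen as trading power for speed. We ask whether deleting windows can instead increase the power at a fixed significance level. We derive the exact asymptotic efficiency of a thinned scan and find that the answer depends on how the windows are deleted. Restricting the endpoints to a regular grid loses power, by an explicit and small amount. Every periodic thinning that does not treat the endpoints separately gains power once its mesh is fine enough. For example, at lengths that are a large multiple of $\log n$, scanning only the intervals of even length beats scanning all of them, even if the signal has odd length. For boxes in dimension $d$, the largest possible gain is a factor $e^{(2\gamma-1)d+o(d)}$ in the size of the multiple testing problem, where $\gamma$ is Euler's constant. It is attained by a Bonferroni scan on a random subset. When $d$ grows, such a scan can have power tending to one while the exactly calibrated full scan is powerless.

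## 1 Introduction

A basic problem in signal detection is to test $\mu=0$ against $\mu>0$ from observations
$$Y_i=\mu\,\mathbf 1(i\in I_0)+Z_i,\qquad i\in\{1,\dots,n\}^d,\tag{1}$$
where the $Z_i$ are i.i.d. $N(0,1)$ and $I_0$ is an unknown box, which is an interval if $d=1$. The scan rejects if $T_I=|I|^{-1/2}\sum_{i\in I}Y_i$ exceeds its critical value for some window $I$.

Since there are many windows, one commonly keeps only those whose endpoints lie on a grid. Arias-Castro et al. (2005) and Walther (2010) show that this preserves the detection boundary. Sharpnack and Arias-Castro (2016) show that a sufficiently fine net also preserves the limiting size and power. These results all treat thinning as a source of error. Walther and Perry (2021) likewise prove a weaker bound for their approximating set than for the full scan. But they report that in simulations the approximating set is as powerful as the full scan, and often slightly more so. They suggest that its smaller critical values make up for the approximation error.

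This leads to the question of this paper: *can a scan become more powerful by discarding windows, and if so, which windows and by how much?* For intervals and boxes, the two competing effects change the detectable signal strength by $O(1/\sqrt{\log n})$, so the existing power results cannot separate them. We compute both. It turns out that they cancel to leading order in the mesh, and that the sign of the remainder depends on the pattern of the retained windows.

The null approximation that we use follows Siegmund and Venkatraman (1995) and Kabluchko (2011), and the leading term of our power expansion is due to Sharpnack and Arias-Castro (2016). It is known that averaging likelihood ratios can improve on maximizing them: see Chan and Walther (2013), and Burnaev and Golubev (2017) for a refined comparison with independent channels. Arias-Castro et al. (2011) use nets to obtain optimal rates for complex classes of clusters. Here the statistic remains a maximum over ordinary boxes, and we compare it with the exactly calibrated full scan. We are not aware of an earlier proof that thinning can win this comparison.

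Section 2 defines the efficiency of a thinned scan, and Section 3 evaluates it for three kinds of thinning. Section 4 looks at the size of the effect, and Section 5 says what is left open. The Appendix contains the proofs.

## 2 Detection thresholds and the efficiency of a thinned scan

Put $D=2d$ and identify the box $\prod_{i=1}^d(t_{2i-1},t_{2i}]$ with $t\in\mathbb Z^D$. As in the blocked scan, we consider a *block* $\mathcal B$, consisting of all boxes with side lengths $\lambda_1w,\dots,\lambda_dw$, where the *shape* $\lambda$ lies in $[1,1+\eta]^d$. Here $d$ and $\eta\in(0,1]$ are fixed, and $\limsup\log w/\log n<1$. Write $\bar\Phi=1-\Phi$, and define $u\sim\sqrt{2d\log(n/w)}$ and $\epsilon$ by
$$(n/w)^d\,(u^2/2)^{2d}\,\bar\Phi(u)=1,\qquad \epsilon=u^2/(2w).\tag{2}$$

A *pattern* is a nonempty set $A\subset\mathbb Z^D$ with $A+m\mathbb Z^D=A$ for some $m\geq1$. Given an integer spacing $\delta=\delta_n$, the *thinned scan* uses the boxes of $\mathcal B$ with $t\in\delta A$. The full scan is the case $A=\mathbb Z^D$, $\delta=1$. We assume that $\epsilon\delta\to h<\infty$ and call $h$ the *mesh*. At shape $\lambda$ we put $h_{2i-1}=h_{2i}=h/\lambda_i$ and
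$$\mathbf hA=\{(h_1a_1,\dots,h_Da_D):a\in A\}.$$
If $h=0$, then $\mathbf hA$ means $\mathbb R^D$. This is the case for the full scan when $w/\log n\to\infty$.

Near a high value, the scan behaves like
$$W(x)=\sum_{j=1}^D\bigl(\sqrt2B_j(x_j)-|x_j|\bigr),$$
where the $B_j$ are independent two-sided Brownian motions. For $S=\mathbf hA$ and $s\in\mathbb R^D$ define
$$G(S,s)=\mathbb E\sup_{a\in S}W(a-s),\qquad H(S)=\lim_{K\to\infty}K^{-D}\,\mathbb E\sup_{a\in S\cap[0,K]^D}e^{W(a)},\qquad \mathcal E(S,s)=\frac{e^{G(S,s)-3d}}{H(S)}.\tag{3}$$
The quantity $G$ measures what the scan gains by maximizing near the signal, while the Pickands constant $H$ determines the critical value. Deleting windows lowers both. For $S=\mathbb R^D$ we have the classical value $H=1$. Also $G=3D/2$, because each coordinate contributes the maximum of two independent standard exponentials. Hence $\mathcal E(\mathbb R^D,s)=1$.

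We allow critical values $c_I=u+(b(\lambda_I)+\kappa_n)/u$, where $b$ is continuous and $\kappa_n$ makes the level exactly $\alpha$. The way this calibration shares the level among the shapes is described by the probability density
$$\nu(\lambda)\ \propto\ e^{-b(\lambda)}H(\mathbf hA)\prod_i\lambda_i^{-2}.\tag{4}$$
As $H(\mathbf hA)$ is continuous in $\lambda$, every thinned scan can be calibrated to have any positive continuous $\nu$.

Let $\theta_{\min}$ be the value of $\theta=\mu\sqrt{|I_0|}$ at which the power equals a given $\beta\in(\alpha,1)$. Suppose that $I_0$ is at distance at least $w$ from the edge of the data, that its shape converges to an interior point $\lambda$, and that its endpoints satisfy $t_j/\delta\to v_j$ modulo $m$. We call $s=(h_jv_j)_j$ the *phase* of the signal.

**Theorem 1.** *(a) With $\alpha'=-\log(1-\alpha)$ and $z=\Phi^{-1}\bigl(\frac{\beta-\alpha}{1-\alpha}\bigr)$,*
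$$\theta_{\min}=u+z-\frac1u\Bigl[\log\mathcal E(\mathbf hA,s)+3d+\log\Bigl(\alpha'\nu(\lambda)\prod_i\lambda_i^2\Bigr)\Bigr]+o\Bigl(\frac1u\Bigr).\tag{5}$$
*If $I_0$ is placed at random and its phase has a limit law, then (5) holds with $\log\mathcal E$ replaced by its mean.*

*(b) If the power counts only exceedances by windows that meet $I_0$, then (5) holds with $z=\Phi^{-1}(\beta)$. For $h>0$ it then also holds for the Bonferroni calibration $\sum_I\bar\Phi(c_I)=\alpha$, provided that $\alpha'$ is replaced by $\alpha$, and $H$ is replaced in (3) and (4) by the number $\rho(\mathbf hA)$ of points per unit volume.*

We write $\mathcal E^B=e^{G-3d}/\rho$ for the Bonferroni version. Since $\mathbb Ee^{W(a)}=1$, we have $H\le\rho$ and hence $\mathcal E^B\le\mathcal E$.

Multiplying the number of observations by $\mathcal E$ raises $u$ by $(\log\mathcal E+o(1))/u$. So for a given $\nu$, a scan with efficiency $\mathcal E$ can search $\mathcal E$ times as many observations as a scan with efficiency one and still detect the same signal. This is the scale on which Walther and Perry (2021) interpret their realized exponent $e_n$: for $d=1$, the quantity $(n/w)^{e_n-e_n'}$ for two such scans converges to $\mathcal E'/\mathcal E$.

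## 3 Three ways of thinning the scan

### 3.1 Regular grids

The usual approximating sets have $A=\mathbb Z^D$ and $\delta>1$. If $w/\log n\to\infty$ and $h>0$, then $\delta\to\infty$, and each coordinate of the phase of a uniformly placed signal becomes uniform.

**Theorem 2.** *Let $h>0$ and let each $s_j$ be uniform on $[0,h_j]$. Then the mean of $\log\mathcal E(\mathbf h\mathbb Z^D,s)$ is $\sum_j\Lambda(h_j)$, where $\Lambda(0+)=0$ and*
$$\Lambda'(h)=\frac1h-\frac14-\sum_{k\ge1}\bar\Phi\bigl(\sqrt{kh/2}\bigr)<0\quad\text{for all }h>0.\tag{6}$$
*As $h\to0$, we have $\Lambda(h)\sim\zeta(-\tfrac12)\,h^{3/2}/(3\sqrt\pi)\approx-0.0391\,h^{3/2}$.*

Thus a regular grid loses at every shape if it has the same $\nu$ as the full scan. Changing $\nu$ cannot remove the loss at all shapes, since both densities integrate to one.

The loss is very small, however. The effect of the grid on $H$ alone is of order $\sqrt h$, see Bisewski and Jasnovidov (2021). Theorem 2 shows that the effect on $G$ cancels this term as well as the term of order $h$. So the compensation suggested by Walther and Perry is exact to two orders, and falls short at the third.

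### 3.2 Checkerboards and other patterns

Call $A$ a *product* if $A=A_1\times\dots\times A_D$, so that each endpoint is restricted without regard to the others. For all other patterns the terms of order $h$ fail to cancel, and they always do so in favor of the thinned scan.

**Theorem 3.** *For every pattern $A$ there are $c,C,h_0>0$ such that the following holds for all $0<h\le h_0$, $\mathbf h\in[h/2,h]^D$ and $s\in\mathbb R^D$.*

*(a) If $A$ is a product, then $|\log\mathcal E(\mathbf hA,s)|\le Ch^{3/2}$.*

*(b) If $A$ is not a product, then $ch\le\log\mathcal E(\mathbf hA,s)\le Ch$.*

As an example take $d=1$, $\delta=1$ and $w\sim a\log n$, so that $h=1/a$. The set of all intervals is a product, but the checkerboard $\{(j,k):k-j\text{ even}\}$ is not. So if $a$ is large, the scan over intervals of even length has a smaller $\theta_{\min}$ than the full scan with the same $\nu$. This holds for every interior shape and every phase, including signals whose own support has been deleted from the scan. For $w/\log n\to\infty$ the same is true of a checkerboard with spacing $\delta\sim h/\epsilon$ and small $h$.

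The gain does not depend on using several critical values. If $b\equiv0$ for both scans, then the ratio of their densities (4) tends to one as $\eta\to0$. So on a narrow block it suffices to delete the windows and recompute the common critical value.

The proof explains why there is a gain. Let $\sqrt h\,f$ be the random change in the local maximum caused by thinning. The variability of $f$ costs $\frac h2\operatorname{Var}f$. Each endpoint earns back $\frac h2\mathbb E\operatorname{Var}_jf$, where $\operatorname{Var}_j$ is the variance due to the noise around that endpoint. The balance is exactly the slack in the inequality of Efron and Stein (1981), and this slack vanishes only for products.

### 3.3 Random subsets

We next ask how much can be gained by the best pattern.

**Theorem 4.** *(a) For every $A$ and $\mathbf h$, the average of $\log\mathcal E(\mathbf hA,s)$ over a period is at most $(2\gamma-1)d$.*

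*(b) There are sets $S_d=h_dA_d$ with $\rho(S_d)\le e^{-2(1+\gamma)d+o(d)}$ such that, as $d\to\infty$,*
$$\inf_s\mathcal E(S_d,s)\ \ge\ \inf_s\mathcal E^B(S_d,s)\ \ge\ e^{(2\gamma-1)d-o(d)}.$$

So the best efficiency grows exponentially, with base $e^{2\gamma-1}\approx1.167$, and the union bound suffices to attain this rate. The sets $S_d$ are obtained by random coding in the manner of Shannon (1948). They are about as sparse as a grid with mesh $e^{1+\gamma}\approx4.84$, whose own efficiency is exponentially small by Theorem 2. Messenger et al. (2009) use random sets of templates to reduce computation, whereas here they increase power.

## 4 Performance comparison

Table 1 evaluates the formulas of Theorems 1 and 2 for intervals. For orientation, the spacing of Walther and Perry (2021) gives $\epsilon\delta\approx2.2$ when $n=10^6$ and $w=10^3$.

| $h/\lambda$ | 0.25 | 0.5 | 1 | 2 | 4 | 8 |
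|---|---|---|---|---|---|---|
| Exact calibration | 0.99 | 0.97 | 0.93 | 0.80 | 0.54 | 0.19 |
| Bonferroni | 0.03 | 0.08 | 0.18 | 0.33 | 0.37 | 0.17 |

*Table 1: Efficiencies $\mathcal E$ and $\mathcal E^B$ of a regular grid for $d=1$ (geometric means over the phase).*

For intervals, then, a coarse grid costs little. The possible gain is also small: by Theorem 4(a), no pattern has a mean efficiency above 1.167. For boxes the situation is different, because the gain in $\theta_{\min}$ is of order $d/u$. When the dimension grows, this can decide whether a signal is detected at all.

**Theorem 5.** *Let $d\to\infty$ with $n=\lceil e^{\sqrt d}\rceil$, $w=d^2$ and $\eta=d^{-1/4}$, and let $I_0$ be uniform on $\mathcal B$. Fix $\alpha\in(0,1)$. There are signal strengths $\theta_d$ and subsets $\mathcal B'\subset\mathcal B$ such that*

*(a) the test based on $\max_{I\in\mathcal B}T_I$, with its exact level $\alpha$ critical value, has power tending to $\alpha$;*

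*(b) the test that rejects if $\max_{I\in\mathcal B'}T_I>\bar\Phi^{-1}(\alpha/\#\mathcal B')$ has power tending to one.*

## 5 Other settings

Our results are asymptotic and concern a single block, so they do not settle what happens in a particular simulation. They do indicate a possible source of the gains reported for regular grids. If $b$ is left unchanged, then a grid alters the allocation (4), which helps some lengths at the expense of others.

Theorem 1 requires a bounded mesh, whereas the mesh of Walther and Perry grows like $\sqrt{\log n}$. We also leave open whether an irregular product pattern can gain at order $h^{3/2}$, and which pattern is best for intervals.

# Appendix

The constants $c,C>0$ may change from line to line. By the Cameron–Martin formula, for every $x$,
$$\text{under }e^{W(x)}d\mathbb P,\text{ the field }W(x+\cdot)-W(x)\text{ has the law of }W.\tag{7}$$
When its argument is real, $W$ denotes a single coordinate of the field.

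## A Proof of Theorem 1

**A formula for $H$.** For $h>0$ let $q(h)=\mathbb P(W(hk)\le0\ \forall k\in\mathbb Z)$. Condition on this event, take an independent $J$ uniform on $\mathbb Z_m$, and put
$$\Delta_l=\max_{k+J\equiv l}W(hk),\qquad l\in\mathbb Z_m.$$
With independent such vectors $\Delta^j$ for the meshes $h_j$, we claim that
$$H(\mathbf hA)=\prod_j\frac{q(h_j)}{h_j}\cdot\mathbb E\exp\Bigl(\max_{a\in A}\sum_j\Delta^j_{a_j}\Bigr).\tag{8}$$

To see this, let $Q$ be a rectangle in $\mathbb Z^D$. Decompose according to the maximizer $k$ of $W(\mathbf h\,\cdot)$ on $Q$ and apply (7):
$$\mathbb E\max_{a\in A\cap Q}e^{W(\mathbf ha)}=\sum_{k\in Q}\mathbb E\Bigl[\mathbf 1\{W(\mathbf h(l-k))\le0\ \forall l\in Q\}\max_{a\in A\cap Q}e^{W(\mathbf h(a-k))}\Bigr].$$
Each summand is at most one. As $k$ moves away from the boundary of $Q$, the summand converges to a limit that depends only on $k$ modulo $m$, uniformly for $\mathbf h$ in compact subsets of $(0,\infty)^D$. Averaging over $k$ gives (8), along any rectangles whose sides tend to infinity. Continuity of $H$ and $G$ in $\mathbf h$ follows by dominated convergence.

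**Correlations.** For intersecting intervals, $|I\triangle J|$ is the sum of the distances between corresponding endpoints, and
$$1-\frac{|I\triangle J|}{2\min(|I|,|J|)}\le\frac{|I\cap J|}{\sqrt{|I||J|}}\le\exp\Bigl(-\frac{|I\triangle J|}{2|I\cup J|}\Bigr).$$
Index the boxes by $x=\epsilon t$. Let $r$ be the correlation of $T_x$ and $T_{x'}$, and put $y=|x-x'|_1/u^2$. Multiplying over the sides gives
$$1-y\le r\le\exp\Bigl(-\frac y{\min(4,\,1+\eta+2y)}\Bigr).\tag{9}$$
The two boxes are disjoint if $|x-x'|_\infty\ge u^2$. For bounded $x-x'$, the same inequalities give
$$u^2(1-r)=(1+o(1))\sum_j|x_j-x_j'|/\lambda_{\lceil j/2\rceil}.\tag{10}$$

We use the following form of Pickands' lemma, cf. Piterbarg (1996).

**Lemma 1.** *Let $X$ be a centered Gaussian field with unit variances on a finite subset of a fixed cube, with $\mathbb E(X_x-X_{x'})^2\le C|x-x'|_1/u^2$. Then $\mathbb P(\max X>v)\le C'\bar\Phi(v)$ for $v\in[u/2,2u]$ and large $u$. Suppose further that $v/u\to1$, that the index sets converge to $F$ in Hausdorff distance, and that $u^2\mathbb E(X_x-X_{x'})^2-2|x-x'|_1\to0$ uniformly. Then $\mathbb P(\max X>v)/\bar\Phi(v)\to\mathbb E\sup_Fe^W$.*

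**The null distribution.** Fix $\kappa_n=\kappa$ for now. By Lemma 1, a unit cube in $x$-space contains an exceedance with probability at most $C\bar\Phi(u)$. For two unit cubes at distance $R$, apply the lemma to the field $(T_x+T_{x'})/\sqrt{2+2r}$ and use (9). This gives
$$\mathbb P(\text{both cubes contain an exceedance})\le C\bar\Phi(u)e^{-c\min(R,u^2)}.\tag{11}$$

Cover $x$-space by cubes of side $K$, separated by gaps of width $\sqrt K$. By (2), the boxes with shape in $d\lambda$ occupy volume $(1+o(1))\,d\lambda/\bar\Phi(u)$. So the gaps contain an exceedance with probability $O(K^{-1/2})$. Cubes that meet the boundary of the block contribute $o(1)$.

By (10) and Lemma 1, each remaining cube contains an exceedance with probability
$$\bar\Phi(u)\,e^{-b(\lambda)-\kappa}\,K^D\prod_i\lambda_i^{-2}\,\bigl(H(\mathbf hA)+o(1)\bigr),$$
where first $n\to\infty$ and then $K\to\infty$.

Theorem 1 of Arratia et al. (1989) applies to events that are each independent of all those outside a neighborhood. It states that the probability that none occurs differs from $\exp(-\sum\text{probabilities})$ by at most $b_1+b_2$. Here $b_1$ sums the products of probabilities over neighboring pairs, and $b_2$ sums the joint probabilities over distinct neighboring pairs.

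Each cube has $O(u^{2D})$ neighbors, so $b_1\to0$. By (11), $b_2\le Ce^{-c\sqrt K}+o(1)$. Hence the acceptance probability tends to
$$\exp\Bigl(-e^{-\kappa}\int e^{-b(\lambda)}H(\mathbf hA)\prod_i\lambda_i^{-2}\,d\lambda\Bigr).$$
By monotonicity, the exact constants $\kappa_n$ converge to the $\kappa$ for which
$$b(\lambda)+\kappa=\log H(\mathbf hA)-\log\Bigl(\alpha'\nu(\lambda)\prod_i\lambda_i^2\Bigr).\tag{12}$$
For the Bonferroni calibration, counting the windows gives (12) directly, with $\rho$ and $\alpha$ in place of $H$ and $\alpha'$.

**The alternative.** Let $x_0$ index $I_0$ and let $\xi=T_{x_0}(Z)$. Write $T_x(Z)=r_x\xi+T_x^\perp$ with $T^\perp$ independent of $\xi$, and put
$$W_n(x)=uT_x^\perp-u^2(1-r_x),\qquad V_n=\max_{x:\,r_x>0}\frac{W_n(x)-b(\lambda_x)-\kappa_n}{r_x},$$
where the maximum is over the retained windows. Since $T_x(Y)=r_x(\xi+\theta)+T_x^\perp$, no window meeting $I_0$ exceeds its critical value if and only if $\xi+\theta\le u-V_n/u$.

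Consider the windows that meet $I_0$ and have $k\le|x-x_0|_1\le2k$, where $k\geq1$. By (9) they satisfy $u^2(1-r_x)\ge ck$ and $\operatorname{Var}(uT_x^\perp)\le Ck$. Dudley's entropy bound gives $\mathbb E\max uT_x^\perp\le C\sqrt k$. Applying Borell's inequality on dyadic shells, and on the unit ball, we get for every constant $C_1$
$$\mathbb P\Bigl(\max_{r_x>0,\ |x-x_0|_1\ge k}W_n(x)>y-C_1\Bigr)\le Ce^{-c(k+y)},\qquad k,y\ge0.\tag{13}$$

On bounded sets, $W_n$ is asymptotically equicontinuous by Dudley's bound, and its mean and covariance converge by (10). Together with (13), this shows that
$$V_n\ \Rightarrow\ \sup_{a\in\mathbf hA}W(a-s)-b(\lambda)-\kappa.$$

Windows with $r_x<1/2$ have $|x-x_0|_1>u^2/2$. By (13), their terms in $V_n$ are all negative, except on an event of probability $Ce^{-cu^2}$. Off this event, $V_n\le2(\max W_n+C)^+$. Also, $V_n$ is at least the term of the window nearest to $x_0$, which is normal with bounded mean and variance. So off this event $V_n$ is bounded in $L^2$. A Taylor expansion now gives, uniformly in $\theta$,
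$$\mathbb E\,\Phi(u-\theta-V_n/u)=\Phi\Bigl(u-\theta-\frac{G(\mathbf hA,s)-b(\lambda)-\kappa}u\Bigr)+o(1/u).\tag{14}$$
Setting this equal to $1-\beta$ and using (12) proves (b).

Windows that do not meet $I_0$ have their null distribution. Those with $|x-x_0|_\infty\ge2u^2$ are independent of all windows that meet $I_0$. Under the null, the windows with $|x-x_0|_\infty<2u^2$ produce an exceedance with probability $O(u^{2D}\bar\Phi(u))=o(1/u)$. So the overall acceptance probability is $1-\alpha$ times (14), up to $o(1/u)$. This proves (5).

For random $I_0$, note that (14) is uniform in the phase by compactness, and that it is linear in $G$ up to $o(1/u)$. A uniformly placed box is near the edge with probability $O(w/n)=o(1/u)$. So we may average over $I_0$.

**Proof of Lemma 1.** Fix an index $x_0$ and write $X_x=r_xX_{x_0}+X_x^\perp$. Put
$$V=\max_x\bigl(vX_x^\perp-v^2(1-r_x)\bigr)/r_x\ \ge0.$$
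Then $\mathbb P(\max X>v)=\mathbb E\bar\Phi(v-V/v)$. By the inequalities of Dudley and Borell, $V$ has uniformly sub-Gaussian tails. Under the further assumptions it converges in law to $\sup_FW(\cdot-x_0)$. For $y\ge0$, the ratio $\bar\Phi(v-y/v)/\bar\Phi(v)$ is at most $e^{2y}$ and tends to $e^y$. Both claims follow, since by (7) the limit does not depend on $x_0$. $\square$

## B Proof of Theorem 2

Both $G$ and $\log H$ are sums over the coordinates, so it suffices to treat one coordinate.

Let $M_1,M_2$ be independent copies of $M=\max_{k\ge0}W(hk)$. For $s\in[0,h]$, split the grid at the two points adjacent to $s$ and use $\max(a,b)=\frac12(a+b+|a-b|)$. This gives
$$G(h\mathbb Z,s)=\mathbb EM-\frac h2+\frac12\mathbb E|X+2s-h|,$$
where $X$ is $M_2-M_1$ plus an independent $N(0,2h)$ variable. Put $\chi(y)=y|y|$. As $X$ is symmetric, the average of $\mathbb E|X+2s-h|$ over $s$ equals $-\mathbb E\chi(X-h)/(2h)$.

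We evaluate this with the idle time argument of Kingman (1962). Write $X-h=M_2+\xi-M_1$ with $\xi\sim N(-h,2h)$. Put $M'=(M_2+\xi)^+$ and $L=(M_2+\xi)^-$. Then $M'$ has the law of $M$, and $M'L=0$. Comparing first and second moments in $M_2+\xi=M'-L$ gives
$$\mathbb EL=h,\qquad \mathbb EL^2=2h+h^2-2h\,\mathbb EM.$$
Moreover $\chi(X-h)=\chi(M'-M_1)-L^2-2LM_1$, and the first term has mean zero. Hence $-\mathbb E\chi(X-h)=2h+h^2$, and the average of $G$ is $\mathbb EM+\frac12-\frac h4$.

By (8), $H(h\mathbb Z)=q(h)/h$, where $q(h)=\mathbb P(M=0)^2$. The identities of Spitzer (1956) state that
$$\mathbb EM=\sum_{k\ge1}k^{-1}\mathbb EW(hk)^+,\qquad -\log\mathbb P(M=0)=\sum_{k\ge1}k^{-1}\mathbb P(W(hk)>0).$$
With $a_k=\sqrt{kh/2}$, the average of $G-\frac32-\log H$ is therefore
$$\Lambda(h)=\log h-1-\frac h4+2\sum_{k\ge1}\frac{a_k\phi(a_k)+(1-a_k^2)\bar\Phi(a_k)}k.$$
The derivative of $a\phi(a)+(1-a^2)\bar\Phi(a)$ is $-2a\bar\Phi(a)$, which gives the formula in (6).

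Now let $g(t)=\bar\Phi(\sqrt{t/2})$. Then $g(0)=\frac12$, $\int_0^\infty g=1$ and
$$g''(t)=\frac{e^{-t/4}(1+t/2)}{8\sqrt\pi\,t^{3/2}}>0.$$
Thus $-h\Lambda'(h)$ is the error of the trapezoidal rule for the convex function $g$. With braces denoting the fractional part,
$$-h\Lambda'(h)=\frac{h^2}2\int_0^\infty\{t/h\}(1-\{t/h\})\,g''(t)\,dt>0.$$
The Euler–Maclaurin formula gives $\int_0^\infty\{v\}(1-\{v\})v^{-3/2}dv=-8\zeta(-\frac12)$. So the last display is asymptotic to $-\zeta(-\frac12)h^{3/2}/(2\sqrt\pi)$ as $h\to0$. The theorem follows once we know that $\Lambda(0+)=0$. This is the case $x\equiv0$ of the next lemma, which is also the key to Theorem 3.

Let $x:\mathbb Z\to[-\infty,\infty)$ be $m$-periodic and not identically $-\infty$. The argument for (8) shows that
$$H_h(x):=\lim_{K\to\infty}K^{-1}\mathbb E\max_{0\le hk\le K}e^{W(hk)+x_k}=\frac{q(h)}h\,\mathbb Ee^{\max_l(\Delta_l+x_l)}.\tag{15}$$

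**Lemma 2.** *As $h\to0$, uniformly in $s$ and in all such $x$,*
$$\mathbb E\max_k\bigl(W(hk-s)+x_k\bigr)=\tfrac32+\log H_h(x)+O(h^{3/2}).$$
*Moreover $q(h)/h\to1$.*

**Proof.** Let $\psi_t(a)=\mathbb P(W(tk)\le a\ \forall k\ge0)$ for $a\ge0$ and $t\le1$. Wald's likelihood ratio identity gives $1-\psi_t(a)=\tilde{\mathbb E}e^{-a-O}$. Here the drift is $+1$ under $\tilde{\mathbb P}$, and $O$ is the overshoot of the walk over $a$. Normal increments have an increasing failure rate, so $\tilde{\mathbb E}O\le C\sqrt t$. For $a=0$, the first step alone gives $\tilde{\mathbb P}(O>\sqrt t)\ge c$. Hence
$$\psi_t(a)\le a+C\sqrt t,\qquad\psi_t(0)\ge c\sqrt t.\tag{16}$$

Put $\sigma=\sqrt h$ and assume without loss of generality that $\max x=0$. Let $R$ and $R'$ be the maxima in the lemma restricted to $hk\ge s$ and to $hk<s$. They are independent.

*Levels $y\le0$.* Let $N=W(hk_0-s)$, where $k_0$ is the first index with $hk_0\ge s$ and $x_{k_0}=0$. Then $\mathbb Ee^{-N/\sigma}\le C$. Applying (16) with $t=mh$ from $k_0$ onwards gives
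$$\mathbb P(R\le y)\le\mathbb E[\,y-N+C\sigma;\ N\le y\,]\le C\sigma e^{y/\sigma}.$$
Let $p(s)=\mathbb P(R>0)$, which has period $mh$, and let $V$ be its average. The case $y=0$ shows that $p$ and $V$ lie in $[1-C\sigma,1]$.

*Levels $y>0$.* The event $R>y$ requires that $W$ hit $y$, which has probability $e^{-y}$. Given that it does, the hitting time $\tau_y$ has the law of the passage time under $\tilde{\mathbb P}$. By the strong Markov property,
$$e^y\,\mathbb P(R>y)=\tilde{\mathbb E}\,p(s+\tau_y).$$
Now $\tau_y$ is a sum of $\lfloor y/\sigma\rfloor$ independent copies of $\tau_\sigma$ and an independent remainder. The density of $\tau_\sigma/h$ is bounded below on $[1,m+1]$, uniformly in small $h$. So modulo $mh$, each copy is uniform with probability at least $c$, and $\tau_y$ is within total variation distance $(1-c)^{\lfloor y/\sigma\rfloor}$ of the uniform law. Since $p$ varies by at most $C\sigma$,
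$$|e^y\,\mathbb P(R>y)-V|\le C\sigma e^{-cy/\sigma}.$$

*Identification of $V$.* Take $s=0$, and let $\tau'_y$ be the first time $hk$ at which $W(hk)+x_k>y$. Then
$$\mathbb E\max_{0\le hk\le K}e^{W(hk)+x_k}=O(1)+\int_0^\infty\tilde{\mathbb E}\bigl[e^{y-W(\tau'_y)};\ \tau'_y\le K\bigr]dy.$$
Here $e^{y-W(\tau_y')}\le1$, its unrestricted mean $e^y\mathbb P(R>y)$ tends to $V$, and $\tau_y'/y\to1$ almost surely. For each $a>1$, the range $y>aK$ contributes at most $\tilde{\mathbb E}(\max_{[0,K]}W-aK)^+\to0$. So the integral is $(V+o(1))K$, that is, $V=H_h(x)$. Taking $x\equiv0$ gives $q(h)/h\to1$.

By (15), $H_h(x)$ is unchanged when $x$ is reflected. So $R'$ satisfies the same estimates with the same $V$.

*Conclusion.* Put $F(y)=(1-Ve^{-y})^+$. We have shown that the distribution functions of $R$ and $R'$ are both within $C\sigma e^{-c|y|/\sigma}$ of $F$. Also $F(y)\le|y|+C\sigma$. Therefore
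$$\int\bigl|\mathbb P(R\le y)\mathbb P(R'\le y)-F(y)^2\bigr|\,dy\le C\int(|y|+\sigma)\,\sigma e^{-c|y|/\sigma}dy=O(\sigma^3).$$
The distribution function $F^2$ has mean $\log V+\frac32$. $\square$

## C Proof of Theorem 3

Part (a) follows by applying Lemma 2 to each coordinate, with $x_k=0$ on $A_j$ and $x_k=-\infty$ elsewhere.

For (b), put $\sigma=\sqrt h$ and define two laws on $\{\Delta\in\mathbb R^{\mathbb Z_m}:\max_l\Delta_l=0\}$ for each coordinate $j$:

- $P_j$ is the law of $\sigma^{-1}(M_l-\max_{l'}M_{l'})_l$, where $M_l=\max_{k\equiv l}W(h_jk-s_j)$.
- $Q_j$ is the law of $\sigma^{-1}\Delta^j$, with $\Delta^j$ as in (8).

We write $Pg$ for $\int g\,dP$.

**Two properties of $Q_j$.** By (16), conditioning the walk to stay nonpositive changes the law of its first $m$ steps by a density of at most $C(1+|W(mh_j)|/\sigma)$. These steps visit every residue class. Hence
$$Q_j|\Delta|_\infty^3\le C.$$
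On each side, the conditioned walk stays below $-\sigma$ from its first step onwards with probability at least $\mathbb P(W(h_j)\le-\sigma)\ge c$. Hence the closed sets
$$U_l=\{\Delta_l=0,\ \Delta_{l'}\le-1\text{ for all }l'\ne l\}$$
satisfy $Q_j(U_l)\ge c$.

**The expansion.** Let $g_x(\Delta)=\max_l(\Delta_l+x_l)$. Apply Lemma 2 to $\sigma x$ and to $0$, subtract, and use (15). This gives, uniformly in $x$,
$$P_jg_x=\sigma^{-1}\log Q_je^{\sigma g_x}+O(\sigma^2)=Q_jg_x+\frac\sigma2\operatorname{Var}_{Q_j}g_x+O(\sigma^2).\tag{17}$$
The second equality uses the third moment bound and $-|\Delta|_\infty\le g_x-\max x\le0$.

Let $f(\Delta^1,\dots,\Delta^D)=\max_{a\in A}\sum_j\Delta^j_{a_j}$, and let $P$ and $Q$ be the product laws. By (8), and by part (a) for the pattern $\mathbb Z^D$,
$$\log\mathcal E(\mathbf hA,s)=\sigma Pf-\log Qe^{\sigma f}+O(\sigma^3).$$
As a function of any one argument, $f$ has the form $g_x$. So we can use (17) to replace the $P_j$ by the $Q_j$ one at a time. Expanding $\log Qe^{\sigma f}$ as well, we obtain
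$$\log\mathcal E(\mathbf hA,s)=\frac h2\Bigl[\sum_jR_j\operatorname{Var}_{Q_j}f-\operatorname{Var}_Qf\Bigr]+O(h^{3/2}),\tag{18}$$
where $R_j$ is the product of the $Q_i$ for $i<j$ and the $P_i$ for $i>j$. The bracket is bounded, which gives the upper bound in (b).

**Positivity.** It suffices to show that every sequence of $(h,\mathbf h,s)$ with $h\to0$ has a subsequence along which the bracket has a positive limit.

The $Q_j$ are tight. So are the $P_j$, by (17) applied to $g_x(\Delta)=\Delta_l\le0$. Pass to a subsequence along which all of these laws converge weakly.

The limits of $P_j$ and $Q_j$ coincide. Indeed, by (17) they give the same integral to each bounded continuous function $g_{x+te_l}-g_x$, where $x$ is finite and $e_l$ is a unit vector. Dividing by $t$ and letting $t\downarrow0$ shows that they give the same probability to the event
$$\{\Delta_{l'}-\Delta_l\le x_l-x_{l'}\ \text{ for all }l'\}.$$
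These probabilities determine the law, because $\max_l\Delta_l=0$.

As a function of the remaining arguments, $\operatorname{Var}_{Q_j}f$ is uniformly bounded and uniformly Lipschitz, and it converges pointwise. So the bracket tends to $\sum_j\mathbb E\operatorname{Var}_jf-\operatorname{Var}f$, computed under the limiting product law. In terms of the Hoeffding decomposition $f=\sum_{F\subset\{1,\dots,D\}}f_F$, this equals
$$\sum_{F\ne\emptyset}(\#F-1)\,\mathbb Ef_F^2.$$
It is therefore positive unless $f$ is almost surely a sum of functions of the separate $\Delta^j$.

Suppose that $f$ is such a sum. The closed sets $U_l$ have positive probability under the limit laws. So $a\mapsto\mathbb E[f\mid U_{a_1}\times\dots\times U_{a_D}]$ is a well-defined additive function on $\mathbb Z_m^D$. It equals zero on $A$ and is at most $-1$ elsewhere. But the maximizers of an additive function form a product, which contradicts the assumption on $A$. $\square$

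## D Proof of Theorem 4

In this section and the next, constants do not depend on $d$.

By Dufresne (1990), $\int_0^\infty e^{W(t)}dt$ is the reciprocal of a standard exponential variable. Let $\Xi=\int_{\mathbb R^D}e^W$. Then $\log\Xi$ is a sum of $D$ independent copies of $\log(E_1+E_2)-\log E_1-\log E_2$, where $E_1,E_2$ are independent standard exponentials. Each copy has mean $1+\gamma$.

**Part (a).** We use the ratio identity of Dieker and Yakir (2014). For $S=\mathbf hA$ and a cube $Q$, (7) gives
$$\mathbb E\max_{a\in S\cap Q}e^{W(a)}=\int_Q\mathbb E\Bigl[e^{W(s)}\frac{\max_{a\in S\cap Q}e^{W(a)}}{\int_Qe^W}\Bigr]ds\ \ge\ \int_Q\mathbb E\Bigl[\frac{\max_{a\in S\cap Q}e^{W(a-s)}}{\Xi}\Bigr]ds.$$
Divide by the volume of $Q$, apply Jensen's inequality and let $Q$ grow. It follows that $\log H(S)$ is at least the average of $G(S,s)$ minus $(1+\gamma)D$. Since $(1+\gamma)D-3d=(2\gamma-1)d$, this proves (a).

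**Part (b).** Let $K$ be the multiple of 5 nearest to $\log^3D$.

**Lemma 3.** *There are sets $S\subset\mathbb R^D$ with period $K$ in each coordinate such that $\rho(S)\le e^{-(1+\gamma)D+o(D)}$ and*
$$\inf_s\ \mathbb E\max_{a\in S,\ |a-s|_\infty\le K}W(a-s)\ \ge\ -o(D).$$

For fixed $D$, round the points of $S$ to a lattice $h\mathbb Z^D$ with $K/h$ an integer. This does not increase $\rho$. As the maximum has a bounded number of terms, its mean changes by less than one if $h$ is small enough. The rounded set therefore has $\log\mathcal E^B\ge(1+\gamma)D-3d-o(D)$ for all $s$, which proves (b).

**Proof of Lemma 3.** Given $W$, draw $\tau$ from the density $e^W/\Xi$. The coordinates $(W_j,\tau_j)$ are i.i.d. Working in one coordinate, (7) gives for bounded $\varphi$
$$\mathbb E\varphi(W(\tau))=\int\mathbb E\Bigl[\varphi(W(t))\frac{e^{W(t)}}{\Xi}\Bigr]dt=\int\mathbb E\Bigl[\varphi(-W(-t))\frac{e^{W(-t)}}{\Xi}\Bigr]dt=\mathbb E\varphi(-W(\tau)).$$
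So $W_j(\tau_j)$ is symmetric. It is bounded above by $\sup W_j$, hence integrable with mean zero. Further,
$$\mathbb P(\tau_j>t)\le\mathbb E\Bigl(\int_t^\infty e^{W_j}\Big/\int_{-\infty}^0e^{W_j}\Bigr)^{1/2}\le Ce^{-t/4},$$
so $|\tau|_\infty<K/2$ with probability tending to one.

By the law of large numbers there is a sequence $\zeta=\zeta_D\to0$ with $\zeta\ge D^{-1/2}$ such that, with probability tending to one,
$$\Xi\ge e^{(1+\gamma-\zeta)D}\quad\text{and}\quad\mathbb P(\tau\in L\mid W)\ge\tfrac12,$$
where $L=\{t:|t|_\infty<K/2,\ |W(t)|\le\zeta D\}$. Call such $W$ *good*. For good $W$, the volume of $L$ is at least $\frac12e^{(1+\gamma-2\zeta)D}$.

Put $\rho_0=e^{-(1+\gamma-3\zeta)D}$. Choose $\lceil\rho_0K^D\rceil$ independent uniform points in $[0,K)^D$ and extend them periodically. For fixed $s$ and good $W$, they miss $s+L$ with probability at most $\exp(-e^{\zeta D}/2)$.

The sum of this bound over the $(KD)^D$ points $s\in D^{-1}\mathbb Z^D\cap[0,K)^D$ tends to zero. So there is a choice of the points for which, uniformly over these $s$, the set $s+L$ is missed with $W$-probability $o(1)$. Let $S$ be this choice together with $5\mathbb Z^D$. As $5>e^{1+\gamma}$, we have $\rho(S)\le3\rho_0$.

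If $s+L$ is hit, then the maximum is at least $-\zeta D$. Otherwise we use the nearest point $a$ of $5\mathbb Z^D$, for which $W(a-s)$ has $L^2$ norm $O(D)$. By the Cauchy–Schwarz inequality, the expected maximum over $|a-s|_\infty\le K/2$ is at least $-o(D)$.

Finally, for any finite set $F$,
$$\mathbb E\max_{a\in F}W(a-s)=\mathbb E\max_{a\in F}\Bigl(\sqrt2\sum_jB_j(a_j)-|a-s|_1\Bigr),$$
which is 1-Lipschitz in $s$ for the $\ell_1$ norm. This extends the bound to all $s$. $\square$

## E Proof of Theorem 5

Keep $\epsilon=u^2/(2w)$, the coordinates $x=\epsilon t$ and $K\sim\log^3D$, but now define $u$ as the large root of $\#\mathcal B\,\epsilon^D\bar\Phi(u)=1$. Then $u^2\sim2d^{3/2}$ and $\epsilon\sim d^{-1/2}$. In particular $u=o(D)$, and
$$\log\bar\Phi(u-y/u)=\log\bar\Phi(u)+y+o(D)\qquad\text{for }y=O(D).$$

In $x$-space the block is a product of $d$ long strips of width of order $d^{5/4}$. So in a tiling by cubes of side $O(K)$, the cubes inside the block and the cubes that meet it both have total volume $e^{o(D)}/\bar\Phi(u)$. Also, with probability tending to one, every lattice point within sup-distance $K+1$ of the index $x_0$ of $I_0$ belongs to the block. We take
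$$\theta_d=u-1.54\,D/u,\qquad\text{noting that }\tfrac32<1.54<1+\gamma.$$

We use the following result of Chatterjee (2005). Let $X$ and $X'$ be Gaussian vectors of length $N$ with equal means. If the variances of their increments differ by at most $\Gamma$, then $|\mathbb E\max X-\mathbb E\max X'|\le\sqrt{\Gamma\log N}$. If those of $X$ are at most those of $X'$, then $\mathbb E\max X\le\mathbb E\max X'$.

Under the alternative,
$$u\,(T_x(Y)-\theta_d)=uT_x(Z)-u\theta_d(1-r_x).\tag{19}$$
By Gaussian concentration, any maximum of these variables has standard deviation at most $u=o(D)$.

**Part (b).** Round the set $S$ of Lemma 3 to $\epsilon\mathbb Z^D$, and let $\mathcal B'$ consist of the resulting boxes in $\mathcal B$. Then $\#\mathcal B'\le e^{-(1+\gamma)D+o(D)}/\bar\Phi(u)$. So the Bonferroni critical value is at most $u-(1+\gamma-o(1))D/u$.

Consider the $e^{O(D\log K)}$ points $a\in S$ with $|a-x_0|_\infty\le K$, and their roundings. By (9), the mean of (19) is at least $-|a-x_0|_1-\epsilon D$. Again by (9), the variances of the increments of (19) differ from $2|a-a'|_1$ by
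$$O\bigl((\eta+KD/u^2)KD+\epsilon D\bigr)=O(Dd^{-1/5}).$$
Chatterjee's bound and Lemma 3 show that the maximum of (19) over these points has mean at least $-o(D)$. Hence $\max_{\mathcal B'}T_I\ge\theta_d-o_p(D/u)$, which exceeds the critical value with probability tending to one.

**Part (a).** We need a lower bound for the exact critical value.

**Lemma 4.** *For every $a>0$, under the null hypothesis, $\mathbb P(\max_{\mathcal B}T_I>u-aD/u)\to1$.*

So the critical value of the full scan is at least $u-o(D/u)$. At most $(4w)^D=e^{O(d\log d)}$ windows meet $I_0$, and we split them into two groups.

- If $|x-x_0|_1>d^{-1/8}u^2$, then $1-r_x\ge cd^{-1/8}$. The maximum of $T_x(Y)$ over these windows is at most $\theta_d-cd^{5/8}+O_p(\sqrt{d\log d})$.
- For the other windows, (9) shows that (19) has mean at most $-(1-o(1))|x-x_0|_1$ and increment variances at most $2|x-x'|_1$. By the comparison inequality and Brownian scaling, the maximum of (19) has mean at most $(\frac32+o(1))D$.

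Thus all windows that meet $I_0$ stay below $u-(0.04-o_p(1))D/u$, and they reject with probability tending to zero. The remaining windows reject with probability at most $\alpha$. The power is at least $\alpha$ by monotonicity, so it tends to $\alpha$.

**Proof of Lemma 4.** Put $v=u-aD/u$. We first show that every cube $Q$ of side $K$ inside the block satisfies
$$\mathbb P(\max_QT_x>v)\ge K^D\bar\Phi(v)e^{-o(D)}.\tag{20}$$

Translate $Q$ to $[0,K]^D$. By (9), $u^2(1-r)\ge\varrho|x-x'|_1$ on $Q$, where $\varrho=1-O(d^{-1/4})$. Let
$$N_j(t)=\sqrt{2\varrho}\,\bigl(B_j(t)-B_j(K)/2\bigr),$$
which has constant variance $\varrho K/2$ on $[0,K]$. Put
$$X_x=\omega\xi+u^{-1}\sum_jN_j(x_j),\qquad\omega^2=1-\frac{\varrho DK}{2u^2},$$
with an independent standard normal $\xi$. Then $X$ has unit variances and larger correlations than $T$. By Slepian's inequality, the probability in (20) is at least $\mathbb E\bar\Phi((v-M/u)/\omega)$. Here $M=\sum_jM_j$, and $M_j$ is the maximum of $N_j$ over the lattice points.

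Tilting by $e^{N_j(0)}$ shows that $\mathbb Ee^{M_j}=e^{\varrho K/4}\,\mathbb E\max_te^{W(\varrho t)}$, with the maximum over the same points. In the decomposition used for (8), each point contributes at least $q(\varrho\epsilon)$ to the last expectation. So Lemma 2 gives
$$\mathbb Ee^{M_j}\ge(1-o(1))Ke^{\varrho K/4}.$$

Under the measure tilted by $e^M$, Jensen's inequality bounds the mean of $|M_j|$ by $\log\mathbb Ee^{2|M_j|}\le CK$. Hence $|M|\le CDK$ has tilted probability at least $\frac12$. On this event,
$$\log\bar\Phi\bigl((v-M/u)/\omega\bigr)=\log\bar\Phi(v)+M-\varrho DK/4+O(D^2K^2/u^2),$$
and the error is $o(D)$. Taking expectations proves (20).

Now place cubes of side $K$ on a lattice, with gaps of width $K^{3/4}$. Two cubes whose indices differ by $j\in\mathbb Z^D$ are at $\ell_1$ distance at least $K^{3/4}|j|_1$. Only $e^{o(D)}$ vectors $j$ have $|j|_1\le DK^{-1/4}$. So a greedy selection keeps a fraction $e^{-o(D)}$ of the cubes inside the block, at mutual distances of at least $D\sqrt K$.

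Let $\mathcal N$ be the number of selected cubes on which $T$ exceeds $v$. By (20),
$$\mathbb E\mathcal N\ge e^{-o(D)}\bar\Phi(v)/\bar\Phi(u)=e^{(a-o(1))D}\to\infty.$$
For each selected cube there are at most $e^{O(d\log d)}$ pairs $(x,x')$ with $x$ in that cube and $x'$ in another selected cube that is not independent of it. By (9), each such pair has
$$\mathbb P(T_x>v,\ T_{x'}>v)\le\bar\Phi\bigl(v\sqrt{2/(1+r)}\bigr)\le\bar\Phi(v)e^{-cD\sqrt K}.$$
Since $\sqrt K/\log d\to\infty$, these probabilities sum to $o(\bar\Phi(v))$ for each cube. Hence $\operatorname{Var}\mathcal N\le(1+o(1))\mathbb E\mathcal N$, and Chebyshev's inequality gives $\mathbb P(\mathcal N=0)\to0$. $\square$
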